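\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccot}{arccot}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Estimating a normal variance from directions]{On estimating the
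variance of $N(\mu,\sigma^2I_3)$ from its directions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Figueras, Persson and Viitasaari showed that $\sigma^2/\norm{\mu}^2$ can be
estimated at rate $\sqrt L$ from the intrinsic covariance of $L$ samples of
$N(\mu,\sigma^2I_3)$ projected onto the unit sphere. We give a short,
self-contained proof. It needs no formula for the projected density, no
parallel transport and no limit theorem for intrinsic means. It also gives a
tail bound for every sample size and, with a few more lines, asymptotic
normality.
\end{abstract}

\maketitle

\noindent{\bf AMS Classification Numbers: 62H11 (primary), 62F12 (secondary)}

\tableofcontents

\section{Introduction}

Many measurements record the direction of a vector and lose its length. When
the vector is normally distributed, the direction has the projected normal
distribution, one of the standard models of directional statistics
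\cite{MJ}. Its density in arbitrary dimension can be found in \cite{HBW}. For
inference on the circle, see \cite{PML} and the recent article \cite{MM}.

Suppose that $X\sim N(\mu,\sigma^2I_3)$ with $\mu\neq0$, and that only
$X/\norm X$ is observed. The law of the observation depends on the parameters
through $\mu/\norm\mu$ and $\lambda=\sigma^2/\norm\mu^2$. Figueras, Persson
and Viitasaari \cite{FPV} showed that its intrinsic covariance is
$f(\lambda)I_2$ for an invertible function $f$. Their main theorem
\cite[Theorem 2.8]{FPV} says that applying $f^{-1}$ to half the trace of the
sample covariance estimates $\lambda$ at rate $\sqrt L$, where $L$ is the
sample size. To invert $f$, they expand a derivative of an integral of the
projected density in a power series, which they control through eight lemmas.
To obtain the rate, they combine a Taylor expansion of the parallel
transported logarithm with the central limit theorem for intrinsic means of
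Hotz, Le and Wood \cite{HLW}. We know of no other proof in the literature.

In this article we replace these two arguments by two observations. First, if
the noise is held fixed and the mean is moved away from the origin, then the
angle between $X$ and $\mu$ decreases. Taking expectations gives $f'>0$.
Second, the estimator involves only the minimum \emph{value} of the empirical
mean squared distance, and the squared distance on the sphere is an inner
product in a Hilbert space. The rate therefore comes from the formula for the
variance of an average, and we never have to locate the sample mean. A
reflection, which identifies the intrinsic mean, completes the proof.

The ingredients have precedents. The identification of the mean is an instance
of the result for radially decreasing densities in McCormack and Hoff
\cite[Theorem 2]{MH}, and comparing two points by a reflection is a standard
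device. Dubey and M\"uller \cite[Proposition 3 and Theorem 1]{DM} proved, by
empirical process theory, that the sample Fr\'echet variance obeys a central
limit theorem without one being needed for the mean. We take the same point of
view, with the Cauchy--Schwarz inequality in place of their entropy bounds.
Reading a power series in $\ip{q,y}$ as an inner product goes back to
Schoenberg \cite{Sch} and is familiar from Krivine's work on Grothendieck's
inequality \cite{Kri}. The resulting uniform bound is the usual one for kernel
mean embeddings, cf.\ \cite{Gre}. Finally, our first observation is the
familiar monotonicity of a noncentral $t$ variable in its noncentrality
parameter. Our contribution is to combine these ideas into an elementary proof
of the theorem. None of the cited results is used in that proof.

Section \ref{sec:main} contains the definitions, three propositions and the
main theorem. The proofs are collected in Section \ref{sec:proofs}.

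\section{Main result}
\label{sec:main}

After fixing notation in Section \ref{sec:setting}, we state an estimate for
arbitrary distributions on the sphere in Section \ref{sec:sample}. The normal
distribution enters in Section \ref{sec:normal}.

\subsection{Notation and Setting}
\label{sec:setting}

Let $\Sph$ be the unit sphere in $\R^3$, with distance
$\dist(q,y)=\arccos\ip{q,y}$, and let $\pr(x)=x/\norm x$ for $x\ne0$. The
vector $\log_q(y)$ in the tangent plane $q^\perp$ has length $\dist(q,y)$ and
points along a shortest arc from $q$ to $y$. When $y=-q$, any such arc may be
chosen. We use the intrinsic mean and covariance as in \cite{Pen,FPV}, and
reserve the symbol $\E$ for ordinary expectation.

\begin{definition}
For a random point $Y$ of $\Sph$, put
\[
F(q)=\E\bigl[\dist(q,Y)^2\bigr],\qquad q\in\Sph.
\]
If $F$ has a unique minimiser $\xi$, we call $\xi$ the \emph{intrinsic mean}
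of $Y$, and $\Cov(Y)=\E[\log_\xi(Y)\log_\xi(Y)^T]$, acting on $\xi^\perp$, its
\emph{intrinsic covariance}.
\end{definition}

\begin{definition}
For independent copies $Y_1,\dots,Y_L$ of $Y$, where $L\ge2$, put
\[
F_L(q)=\frac1L\sum_{\ell=1}^L\dist(q,Y_\ell)^2 .
\]
An \emph{empirical mean} is any minimiser $\hat\xi$ of $F_L$, and the
\emph{empirical covariance} is
\[
\hat V=\frac1{L-1}\sum_{\ell=1}^L
\log_{\hat\xi}(Y_\ell)\log_{\hat\xi}(Y_\ell)^T .
\]
\end{definition}

Both $F$ and $F_L$ are continuous, so they attain their minima. Since
$\tr(uu^T)=\norm u^2$, we have
\begin{equation}
\label{eq:trace}
\tr\Cov(Y)=\min F,\qquad \tr\hat V=\frac L{L-1}\min F_L .
\end{equation}
In particular, $\tr\hat V$ does not depend on the choice of $\hat\xi$ or of
the arcs.

\subsection{Convergence of the Sample Variance on the Sphere}
\label{sec:sample}

The following estimate, proved in Section \ref{sec:proofrate}, is the source
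of the rate $\sqrt L$.

\begin{prop}
\label{prop:rate}
For every random point $Y$ of $\Sph$ and every $L\geq2$,
\[
\E\bigl|\tr\hat V-\min F\bigr|\le\frac{3\pi^2}{\sqrt L}.
\]
\end{prop}

\begin{remark}
The corresponding step in \cite{FPV} is Theorem 2.5 there, which concerns the
whole matrix $\hat V$ on a compact manifold. We neither use nor reprove that
statement, since the estimator depends only on the trace.
\end{remark}

\subsection{The Projected Normal in $\Sph$}
\label{sec:normal}

Let $X\sim N(\mu,\sigma^2I_3)$ with $\mu\ne0$ and $\sigma\geq0$, and set
\[
Y=\pr(X),\qquad m=\pr(\mu),\qquad\lambda=\frac{\sigma^2}{\norm\mu^2}.
\]
Then $Y$ has the law of $\pr(m+\sqrt\lambda Z)$, where $Z\sim N(0,I_3)$.
Define
\begin{equation}
\label{eq:f}
f(\lambda)=\frac12\,\E\Bigl[\dist\bigl(m,\pr(m+\sqrt\lambda Z)\bigr)^2\Bigr]
=\frac12F(m),
\qquad v_*=\frac{\pi^2-4}4 .
\end{equation}
By the rotation invariance of $Z$, the function $f$ does not depend on $m$.
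The next two propositions are proved in Sections \ref{sec:proofmean} and
\ref{sec:proofbij}.

\begin{prop}
\label{prop:mean}
The point $m$ is the unique minimiser of $F$.
\end{prop}

\begin{prop}
\label{prop:bij}
We have $\Cov(Y)=f(\lambda)I_2$. The function $f$ is an increasing bijection
from $[0,\infty)$ onto $[0,v_*)$, and on $(0,\infty)$ it is continuously
differentiable with $f'>0$.
\end{prop}

\begin{remark}
Thus $f$ is the function of \cite[Proposition 2.7]{FPV}. Writing \eqref{eq:f}
in polar coordinates gives the explicit integral in \cite[(2.5)]{FPV}, where
$\norm\mu=1$ and the argument is written as $\sigma=\sqrt\lambda$. We shall not
need that formula.
\end{remark}

We can now state the main theorem. For some samples $\tr\hat V/2$ falls outside
the range of $f$. In that case we give the estimator an arbitrary fixed value,
say $0$.

\begin{theorem}[{cf.\ \cite[Theorem 2.8]{FPV}}]
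\label{thm:main}
Let $X\sim N(\mu,\sigma^2I_3)$ with $\mu\neq0$, and let
$\lambda=\sigma^2/\norm\mu^2$. Let $\hat V$ be the empirical covariance of $L$
independent copies of $\pr(X)$, and put
\[
\hat\lambda=f^{-1}\biggl(\frac{\tr\hat V}2\biggr).
\]
Then $\hat\lambda\to\lambda$ in probability at rate $\sqrt L$, that is,
$\sqrt L(\hat\lambda-\lambda)$ is bounded in probability. More precisely,
there is a constant $C$, depending only on $\lambda$, such that
\begin{equation}
\label{eq:tail}
\Prob\bigl(\sqrt L\,|\hat\lambda-\lambda|>r\bigr)
\le C\Bigl(\frac1r+\frac1{\sqrt L}\Bigr)
\qquad\text{for all } r>0,\ L\ge2 .
\end{equation}
\end{theorem}

The theorem is deduced from the three propositions in Section
\ref{sec:proofmain}. A by-product of the proof, given in Section
\ref{sec:proofclt}, shows that the rate is exact.

\begin{cor}
\label{cor:clt}
If $\lambda>0$, then $\sqrt L(\hat\lambda-\lambda)$ converges in distribution
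to $N(0,\tau^2)$, where
\[
\tau^2=\frac{\Var\bigl(\dist(m,Y)^2\bigr)}{4f'(\lambda)^2}>0 .
\]
\end{cor}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:rate}}
\label{sec:proofrate}

The Taylor coefficients of $\arcsin$ at $0$ are nonnegative. Hence, for
$|s|<1$,
\[
\bigl(\arccos(-s)\bigr)^2=\Bigl(\frac\pi2+\arcsin s\Bigr)^2
=\sum_{k=0}^\infty a_ks^k\qquad\text{with all }a_k\ge0 .
\]
Letting $s\uparrow1$ gives $\sum_k a_k=\pi^2$, so the expansion holds on all
of $[-1,1]$. Map $\Sph$ into the Hilbert space
$\bigoplus_{k\ge0}(\R^3)^{\otimes k}$ by
\[
\Psi(y)=\bigl(\sqrt{a_k}\,y^{\otimes k}\bigr)_{k\ge0}.
\]
This map is continuous, being the uniform limit of its truncations. Since
$\ip{x^{\otimes k},y^{\otimes k}}=\ip{x,y}^k$, it satisfies
\[
\norm{\Psi(y)}=\pi,\qquad \dist(q,y)^2=\ip{\Psi(-q),\Psi(y)} .
\]
Consequently, for all $q\in\Sph$,
\begin{equation}
\label{eq:linear}
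F_L(q)-F(q)=\ip{\Psi(-q),\Delta_L},\qquad
\Delta_L=\frac1L\sum_{\ell=1}^L\bigl(\Psi(Y_\ell)-\E\Psi(Y)\bigr).
\end{equation}
The summands of $\Delta_L$ are independent and centred, so
\begin{equation}
\label{eq:variance}
\E\norm{\Delta_L}^2=\frac{\pi^2-\norm{\E\Psi(Y)}^2}L\le\frac{\pi^2}L .
\end{equation}
By \eqref{eq:linear} and the Cauchy--Schwarz inequality,
\[
|\min F_L-\min F|\le\max|F_L-F|\le\pi\norm{\Delta_L}.
\]
Using \eqref{eq:trace}, \eqref{eq:variance} and $0\le F_L\le\pi^2$, we conclude
that
\[
\E\bigl|\tr\hat V-\min F\bigr|
\le\frac{\pi^2}{\sqrt L}+\frac{\pi^2}{L-1}\le\frac{3\pi^2}{\sqrt L},
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:mean}}
\label{sec:proofmean}

If $\lambda=0$, then $Y=m$ and the claim is clear. Otherwise put
$t=\lambda^{-1/2}$, so that $Y$ has the law of $\pr(tm+Z)$. For $q\in\Sph$ and
$x\in\R^3\setminus\{0\}$, let
\[
h_q(x)=\dist(q,\pr(x))^2,\qquad
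\gamma_q(x)=(2\pi)^{-3/2}e^{-\norm{x-tq}^2/2}.
\]
Then $F(q)=\int h_q\gamma_m\dd x$. Fix $q\ne m$. The reflection in the plane
$(m-q)^\perp$ exchanges $m$ and $q$, so $\int h_m\gamma_q\dd x=F(q)$ and
$\int h_q\gamma_q\dd x=F(m)$. Therefore
\[
2\bigl(F(q)-F(m)\bigr)=\int_{\R^3}(h_q-h_m)(\gamma_m-\gamma_q)\dd x .
\]
For fixed $x$, the number $h_q(x)$ is a strictly decreasing function of
$\ip{q,x}$, and $\gamma_q(x)$ is a strictly increasing one. Both factors in
the integrand thus have the sign of $\ip{m-q,x}$. Their product is positive
outside a plane, and hence $F(q)>F(m)$. \qed

\subsection{Proof of Proposition \ref{prop:bij}}
\label{sec:proofbij}

By Proposition \ref{prop:mean}, the covariance is taken at $m$. The law of
$\log_m(Y)$ is invariant under rotations of $m^\perp$, so the symmetric map
$\Cov(Y)$ is a multiple of $I_2$. Its trace is $F(m)=2f(\lambda)$, which gives
the first claim.

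Take $m=(0,0,1)^T$ and put $R=(Z_1^2+Z_2^2)^{1/2}$. This variable has density
$re^{-r^2/2}$ on $(0,\infty)$, so $\E[1/R]<\infty$. For $t\in\R$, the angle
between $m$ and $tm+Z$ is
\[
\Theta_t=\arccot\frac{t+Z_3}R\in(0,\pi),
\qquad\text{and}\qquad
\frac{\partial\Theta_t}{\partial t}=-\frac R{R^2+(t+Z_3)^2}.
\]
Let $g(t)=\frac12\E[\Theta_t^2]$. Since
$|\Theta_t\,\partial_t\Theta_t|\le\pi/R$, dominated convergence shows that $g$
is continuously differentiable, with
\[
g'(t)=\E[\Theta_t\,\partial_t\Theta_t]<0 .
\]
As $t\to\infty$ we have $\Theta_t\to0$, and so $g(t)\to0$. At $t=0$ the point
$\pr(Z)$ is uniform on $\Sph$, whence
\[
g(0)=\frac14\int_0^\pi\phi^2\sin\phi\dd\phi=v_* .
\]
The remaining claims follow, because $f(0)=0$ and
$f(\lambda)=g(\lambda^{-1/2})$ for $\lambda>0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proofmain}

If $\lambda=0$, then every observation equals $m$ and $\hat\lambda=0$. Let
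$\lambda>0$, and write $v=f(\lambda)$ and $\hat v=\tr\hat V/2$. Proposition
\ref{prop:mean} gives $\min F=2v$, so by Proposition \ref{prop:rate},
\[
\E|\hat v-v|\le\frac{3\pi^2}{2\sqrt L}.
\]
By Proposition \ref{prop:bij}, there are $\delta,K>0$, depending only on
$\lambda$, such that $f^{-1}$ is defined and $K$-Lipschitz on
$[v-\delta,v+\delta]$. Markov's inequality now yields
\begin{align*}
\Prob\bigl(\sqrt L\,|\hat\lambda-\lambda|>r\bigr)
&\le\Prob\Bigl(|\hat v-v|>\frac r{K\sqrt L}\Bigr)
   +\Prob\bigl(|\hat v-v|>\delta\bigr)\\
&\le\frac{3\pi^2}2\Bigl(\frac Kr+\frac1{\delta\sqrt L}\Bigr).
\end{align*}
This is \eqref{eq:tail}. Taking $r=\varepsilon\sqrt L$ gives convergence in
probability. Letting $L\to\infty$ and then $r\to\infty$ shows that
$\sqrt L(\hat\lambda-\lambda)$ is bounded in probability. \qed

\subsection{Proof of Corollary \ref{cor:clt}}
\label{sec:proofclt}

For $\eta\ge0$, let
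\[
\omega(\eta)=\max\bigl\{\norm{\Psi(-m)-\Psi(-q)}:
q\in\Sph,\ F(q)\le F(m)+\eta\bigr\}.
\]
This function is nondecreasing. Compactness, the continuity of $F$ and $\Psi$,
and Proposition \ref{prop:mean} give $\omega(\eta)\to0$ as $\eta\to0$. By
\eqref{eq:linear},
\[
\bigl[F_L(m)-F_L(\hat\xi)\bigr]+\bigl[F(\hat\xi)-F(m)\bigr]
=\ip{\Psi(-m)-\Psi(-\hat\xi),\Delta_L},
\]
and both brackets are nonnegative. The second is therefore at most
$2\pi\norm{\Delta_L}$. The same identity and \eqref{eq:variance} then give
\[
0\le F_L(m)-\min F_L\le\omega\bigl(2\pi\norm{\Delta_L}\bigr)\norm{\Delta_L}
=o_{\Prob}(L^{-1/2}).
\]
Hence $2\hat v=F_L(m)+o_{\Prob}(L^{-1/2})$ by \eqref{eq:trace}. Now $F_L(m)$
is an average of $L$ independent copies of $\dist(m,Y)^2$. This variable is
bounded and has mean $2v$, and it is not almost surely constant because $Y$
has full support. The classical central limit theorem and the delta method,
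with $(f^{-1})'(v)=1/f'(\lambda)$, finish the proof. \qed

\begin{thebibliography}{99}

\bibitem{DM}
P.~Dubey and H.-G.~M\"uller.
\newblock Fr\'echet analysis of variance for random objects.
\newblock {\em Biometrika}, 106:803--821, 2019.
\newblock Numbering as in arXiv:1710.02761.

\bibitem{FPV}
J.-L.~Figueras, A.~Persson, and L.~Viitasaari.
\newblock On parameter estimation for $N(\mu,\sigma^2I_3)$ based on projected
data into $\mathbb{S}^2$.
\newblock arXiv:2410.22384, 2024.

\bibitem{Gre}
A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf, and A.~Smola.
\newblock A kernel two-sample test.
\newblock {\em Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{HBW}
D.~Hernandez-Stumpfhauser, F.~J.~Breidt, and M.~J.~van der Woerd.
\newblock The general projected normal distribution of arbitrary dimension:
modeling and Bayesian inference.
\newblock {\em Bayesian Analysis}, 12:113--133, 2017.

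\bibitem{HLW}
T.~Hotz, H.~Le, and A.~T.~A.~Wood.
\newblock Central limit theorem for intrinsic Fr\'echet means in smooth
compact Riemannian manifolds.
\newblock {\em Probability Theory and Related Fields}, 2024.

\bibitem{Kri}
J.-L.~Krivine.
\newblock Constantes de Grothendieck et fonctions de type positif sur les
sph\`eres.
\newblock {\em Advances in Mathematics}, 31:16--30, 1979.

\bibitem{MJ}
K.~V.~Mardia and P.~E.~Jupp.
\newblock {\em Directional Statistics}.
\newblock Wiley, 2000.

\bibitem{MM}
K.~V.~Mardia and A.~M.~F.~L.~Miranda de S\'a.
\newblock The projected isotropic normal distribution with applications in
neuroscience.
\newblock arXiv:2603.03816, 2026.

\bibitem{MH}
A.~McCormack and P.~Hoff.
\newblock Equivariant estimation of Fr\'echet means.
\newblock arXiv:2104.03397, 2021.

\bibitem{Pen}
X.~Pennec.
\newblock Intrinsic statistics on Riemannian manifolds: basic tools for
geometric measurements.
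\newblock {\em Journal of Mathematical Imaging and Vision}, 25:127--154, 2006.

\bibitem{PML}
B.~Presnell, S.~P.~Morrison, and R.~C.~Littell.
\newblock Projected multivariate linear models for directional data.
\newblock {\em Journal of the American Statistical Association},
93:1068--1077, 1998.

\bibitem{Sch}
I.~J.~Schoenberg.
\newblock Positive definite functions on spheres.
\newblock {\em Duke Mathematical Journal}, 9:96--108, 1942.

\end{thebibliography}
\end{document}
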